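# The modified inertial projection and contraction algorithm has no dimension-free last-iterate rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Dong, Cho, Zhong and Rassias proved that their modified inertial projection and contraction algorithm converges weakly to a common solution of a monotone variational inequality and a nonexpansive fixed point problem. We study how far this theorem can be made quantitative. Prescribe any inertial parameters in $[0,1)$ bounded away from 1 and any Mann parameters in $(0,1]$ bounded away from 0. For every $N$, we construct a problem of dimension $O(\log\log N)$ on which the algorithm starts within distance 1 of the solution, while both residuals of the $N$th iterate exceed a constant independent of $N$. The problem is unconstrained, its operator is linear and skew, and its mapping is firmly nonexpansive. In $\ell^2$, the residuals can exceed any given null sequence infinitely often. Conversely, under a parameter condition implied by the original one, the worst-case residual decays polynomially in every fixed dimension $n$, and the best exponent is $2^{-\Theta(n)}$.

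**Keywords** Projection and contraction algorithm · Inertial type algorithm · Variational inequality · Nonexpansive mapping · Last iterate · Lower bound

**Mathematics Subject Classification** 47J25 · 47H09 · 65K15 · 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $f:H\to H$ be monotone and $L$-Lipschitz continuous, and let $S:H\to H$ be nonexpansive. We consider the problem of finding $x^*\in C$ such that

$$\langle f(x^*),x-x^*\rangle\ge0\quad\forall x\in C,\qquad\text{and}\qquad S(x^*)=x^*.\tag{1}$$

For a fixed $\tau\in(0,1/L)$, the accuracy of a point $x$ is measured by the residuals

$$r_f(x):=\|x-P_C(x-\tau f(x))\|,\qquad r_S(x):=\|x-S(x)\|,\qquad r(x):=r_f(x)+r_S(x).$$

For each half of (1) separately, classical methods reduce the residual at a rate independent of the dimension. The Krasnosel'skiĭ–Mann iteration gives $r_S(x^N)=O(N^{-1/2})$ (see [9]). Korpelevich's extragradient method [19],

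$$y^k=P_C(x^k-\tau f(x^k)),\qquad x^{k+1}=P_C(x^k-\tau f(y^k)),\tag{2}$$

gives $r_f(x^N)=O(N^{-1/2})$. This was proved by Gorbunov et al. [14] for $C=H$ and by Cai et al. [6] in general, and it matches the lower bound of Golowich et al. [13].

The projection and contraction method of He [15] and Sun [21] avoids the second projection in (2) by means of an adaptive step length. With $\gamma\in(0,2)$, it iterates the mapping $T$ defined by

$$\begin{cases}y=P_C(w-\tau f(w)),\\ d=(w-y)-\tau(f(w)-f(y)),\\ T(w)=w-\gamma\beta(w)d,\qquad \beta(w)=\langle w-y,d\rangle/\|d\|^2,\end{cases}\tag{3}$$

where $\beta(w)=0$ if $d=0$. Cai, Gu and He [5] proved an ergodic $O(1/N)$ rate for this method. Chen et al. [8] obtained nonergodic rates for related methods for linear variational inequalities.

To solve (1), Nadezhkina and Takahashi [20] composed the step (2) with $S$ inside a Mann iteration. Censor et al. [7] did the same with the subgradient extragradient step. Dong, Cho, Zhong and Rassias [11, Algorithm 4.1] used the step (3) and added inertia:

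$$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\mu_k)w^k+\mu_kS(T(w^k)).\tag{4}$$

They proved weak convergence, and they recalled the problem of choosing inertial parameters that accelerate convergence [11, Remark 3.2]. Their estimates make the residuals square summable, so the best of the first $N$ iterates has residual $O(N^{-1/2})$. One might therefore expect some rate for $x^N$ itself.

In this paper, we show that there is no such rate independent of the dimension, and we find the order of the dependence on the dimension. Fix the parameters of (4), with $0\le\alpha_k\le\alpha<1$ and $0<\underline\mu\le\mu_k\le1$. Let $\mathcal R_n(N)$ be the supremum of $r(x^N)$ over all problems (1) in $\mathbb R^n$ and all starting points $x^0=x^1$ within distance 1 of a solution. For every $p\in(1,2)$, $n\ge6$ and $N\ge1$, we prove

$$c\,N^{-p^{\,2-\lfloor n/2\rfloor}}\ \le\ \mathcal R_n(N)\ \le\ K\,N^{-2^{-K_0n}}.\tag{5}$$

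Here $c,K>0$ do not depend on $n$ or $N$, and $K_0$ is an absolute constant. The upper bound needs one further parameter condition, which follows from the one in [11]. The lower bound holds for each of $r_f$ and $r_S$, already when $C=H$, $f$ is linear and skew, and $S$ is firmly nonexpansive. It keeps $\mathcal R_n(N)$ away from zero in dimension $O(\log\log N)$. The same construction gives a single problem in $\ell^2$ that violates any prescribed rate.

These examples differ from the known examples of arbitrarily slow convergence for alternating projections and Douglas–Rachford splitting [4, 10]. Those concern the distance to the limit, and their fixed point residuals are still $O(N^{-1/2})$. The device of prescribing an orbit and extending the mapping by Kirszbraun's theorem goes back to Genel and Lindenstrauss [12]. What we add is a way to use small variations of $\beta$ to accelerate the orbit.

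The closest predecessor of our upper bound that we know is the work of Kohlenbach, Leuştean and Nicolae [17]. They compare a Fejér monotone sequence with approximate solutions and obtain rates of metastability from covering numbers. Rates of convergence under a modulus of regularity are given in [18]. We use the same comparison, but we assume no regularity and replace the covering argument by a rank estimate that is linear in $n$.

Section 3 proves the lower bounds and Section 4 the upper bound. Section 5 shows that, on unconstrained skew problems without inertia, a suitable fixed step length restores a dimension-free rate.

## 2 Preliminaries

We write $q:=\tau L\in(0,1)$ and denote the normal cone of $C$ by $N_C$. The operator $\tau f+N_C$ is monotone. The functions $r_f$ and $r_S$ are Lipschitz continuous with constants 3 and 2. A bounded linear operator $A$ is *skew* if $A^*=-A$, and a mapping $S$ is *firmly nonexpansive* if $2S-I$ is nonexpansive. For $x,y\in H$ and $\lambda\in\mathbb R$,

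$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{6}$$

Set $Q(a,z):=\|a\|^2-\|z\|^2-3\|a-z\|^2$. Expanding the squares gives

$$Q(y+a,y+z)\ge2\langle y,a-z\rangle-7\big(\|a\|^2+\|z\|^2\big).\tag{7}$$

**Lemma 2.1** (Kirszbraun [16], Valentine [22]) *Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2** *Let $(a_i,z_i)$ be a family in $H\times H$ with $Q(a_i-a_j,z_i-z_j)\ge0$ for all $i,j$. Then there is a firmly nonexpansive $S:H\to H$ such that $S(a_i)=z_i$ for all $i$ and $I-S$ is $\frac12$-Lipschitz continuous.*

*Proof* By (6), $\|a\|^2-\|4z-3a\|^2=4Q(a,z)$. Hence $a_i\mapsto4z_i-3a_i$ is well defined and nonexpansive. Extend it to a nonexpansive $S_0:H\to H$ and take $S=\frac34I+\frac14S_0$. □

The next two facts are standard.

**Lemma 2.3** *If $F\in C^2(\mathbb R)$, $F\ge0$ and $|F''|\le K$, then $(F')^2\le2KF$.*

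*Proof* The polynomial $h\mapsto F(u)+hF'(u)+Kh^2/2$ is nonnegative, so its discriminant is nonpositive. □

**Lemma 2.4** (see, e.g., [1]) *A real symmetric matrix $\Gamma$ satisfies $(\operatorname{tr}\Gamma)^2\le\operatorname{rank}(\Gamma)\sum_{i,j}\Gamma_{ij}^2$.*

*Proof* Apply the Cauchy–Schwarz inequality to the nonzero eigenvalues. □

## 3 The modified projection and contraction algorithm and its lower bounds

We first write (4) in full.

**Algorithm 3.1** ([11, Algorithm 4.1]) *Start from $x^0=x^1\in H$. For $k\ge1$, compute*

$$\begin{cases}w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ y^k=P_C(w^k-\tau f(w^k)),\\ d^k=(w^k-y^k)-\tau(f(w^k)-f(y^k)),\\ t^k=w^k-\gamma\beta_kd^k,\qquad\beta_k=\beta(w^k),\\ x^{k+1}=(1-\mu_k)w^k+\mu_kS(t^k).\end{cases}$$

Taking $x^0=x^1$ has the same effect as the convention $\alpha_1=0$ of [11]. The parameters are prescribed in advance, subject to the following condition.

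**Condition 3.1** $0<\tau L<1$, $0<\gamma<2$, $0\le\alpha_k\le\alpha<1$ and $0<\underline\mu\le\mu_k\le\bar\mu\le1$ for all $k$.

Set $M:=1/(1-\alpha)$. Fix $p\in(1,2)$ and define $\delta\in(0,\frac15)$ by

$$2/p=1+5\delta.$$

In this section, $c$ and $K$ denote positive constants that may change from line to line and depend only on $q,\gamma,\alpha,\underline\mu,p$. The number $\varepsilon\in(0,q^2/4]$ is taken sufficiently small in terms of the same quantities. The constants in the lemmas do not depend on $\varepsilon$.

The idea of the construction is as follows. For a skew operator, $T$ is close to a rotation through an angle proportional to $\beta$. If $\beta$ decreases along a suitable curve, then $T$ pulls nearby points of the curve apart. A nonexpansive $S$ can then undo the rotation and also move points along the curve with increasing speed. The orbit passes through planes on which $f$ is larger and larger, and each passage raises the residual to the power $1/p$.

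**The operator.** Let $m$ be a positive integer or $\infty$. Put $U=[0,m]$ if $m<\infty$ and $U=[0,\infty)$ otherwise, and let $\Lambda=U\cap\mathbb Z$. We call positive numbers $(\omega_\ell)_{\ell\in\Lambda}$ *admissible frequencies* if

$$\omega_j\ge\omega_\ell^p\quad\text{whenever }|j-\ell|=1,\qquad\text{and}\qquad\sum_{\ell\in\Lambda}\omega_\ell^\delta\le\varepsilon.\tag{8}$$

Regard $H=\ell^2(\Lambda;\mathbb C)\oplus\mathbb C$ as a real Hilbert space, of dimension $2m+4$. Take

$$C=H,\qquad f=A/\tau,\qquad A\big((z_\ell)_\ell,z\big)=\big((\mathrm i\omega_\ell z_\ell)_\ell,\ \mathrm iqz\big).$$

Then $f$ is skew, injective and $L$-Lipschitz continuous, so 0 is the only solution of the variational inequality. Also $r_f(x)=\|Ax\|$. For $w\ne0$, (3) becomes

$$\beta(w)=\frac{\|Aw\|^2}{\|Aw\|^2+\|A^2w\|^2},\qquad T(w)=w-\gamma\beta(w)(A-A^2)w,\tag{9}$$

and $\|T(w)-w\|=\gamma\sqrt{\beta(w)}\,\|Aw\|$. As a function of $a=Aw\neq0$, the factor $\beta$ has a gradient of norm at most $K/\|a\|$. Hence $T$ is $K$-Lipschitz continuous on $H$.

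**The curve.** Fix a nonnegative $\phi\in C^\infty(\mathbb R)$ that vanishes outside $(-\frac23,\frac23)$ and satisfies $\sum_{\ell\in\mathbb Z}\phi(u-\ell)^2=1$. Then $\phi=1$ on $[-\frac13,\frac13]$ and $\int\phi^2=1$. We say that $\omega_\ell$ is *active* at $u$ if $\phi(u-\ell)\ne0$. For $u\in U$, define

$$J(u)=\int_0^u\sum_{\ell\in\Lambda}\omega_\ell^\delta\,\phi(v-\ell)^2\,dv,\qquad b=\frac{q^2}2+J,\qquad B=\frac1{1+b},\qquad\rho=\frac12e^{-J}.$$

By (8), $0\le J\le\varepsilon$. Thus $\frac14\le\rho\le\frac12$, and both $b-\omega_\ell^2$ and $q^2-b$ lie in $[q^2/4,q^2]$. Define

$$\xi(u)=\big(e^{\mathrm iu}\phi(u-\ell)\big)_{\ell\in\Lambda},\qquad\zeta(u)=\Bigg(\sum_{\ell\in\Lambda}\frac{b(u)-\omega_\ell^2}{q^2(q^2-b(u))}\,\omega_\ell^2\,\phi(u-\ell)^2\Bigg)^{1/2},$$

$$Y(u)=\rho(u)\big(\xi(u),\zeta(u)\big).$$

The last coordinate controls the step length. Indeed, the definition of $\zeta$ says exactly that $\|A^2Y\|^2=b\|AY\|^2$. Hence $\beta(Y(u))=B(u)$, and

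$$D(u):=T(Y(u))-Y(u)=-\gamma B(u)(A-A^2)Y(u).\tag{10}$$

To specify the speed along the curve, put $\omega_{-1}=\omega_0$, and $\omega_{m+1}=\omega_m$ if $m<\infty$. Define

$$g(u)=\sum_{\ell\in\Lambda\cup\{-1\}}\min\{\omega_\ell,\omega_{\ell+1}\}\,\phi(u-\ell-\tfrac12)^2,\qquad V=g^{1+3\delta},\qquad W=VY'.$$

We call an interval in $U$ *short* if its length is at most $\frac16$.

**Lemma 3.1** (i) *For every $u\in U$, the frequencies active at $u$ lie in $[g(u),g(u)^{1/p}]$, and*

$$g(u)^\delta\le J'(u)\le\varepsilon,\qquad\zeta(u)+\|AY(u)\|\le Kg(u)^{1/p}.$$

(ii) *For every short interval there is a number $\theta>0$, called its scale, with $\theta^\delta\le\varepsilon$, such that on this interval the active frequencies lie in $[\theta,\theta^{1/p}]$ and*

$$g\le\theta,\qquad J'\ge\theta^\delta,\qquad|\zeta'|+\|Y'\|+\|Y''\|\le K,$$

$$\|(AY)'\|+\|(BAY)'\|\le K\theta^{1/p},\qquad|V'|+\|W'\|\le K\theta^{1+3\delta}.$$

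*Proof* A short interval lies in some $[\ell+\frac16,\ell+\frac56]$ or in some $[\ell-\frac13,\ell+\frac13]$.

In the first case, take $\theta=\min\{\omega_\ell,\omega_{\ell+1}\}$. Then $g=\theta$, only $\omega_\ell$ and $\omega_{\ell+1}$ can be active, and both lie in $[\theta,\theta^{1/p}]$ by (8). In the second case, take $\theta=\omega_\ell$. This is the only active frequency, and $g$ is a convex combination of two numbers in $[\theta^p,\theta]$.

In both cases $|g'|\le K\theta$. Statement (i) and the assertions in (ii) on the frequencies, $g$, $J'$ and $V'$ follow.

The functions $b,B,\rho,\xi$ and their first two derivatives are bounded by $K$. By its definition, $\zeta=\|Z\|$ for a smooth vector function $Z$ with $\|Z\|\ge c\theta$ and $\|Z\|+\|Z'\|+\|Z''\|\le K\theta^{1/p}$. Hence

$$\zeta+|\zeta'|\le K\theta^{1/p},\qquad|\zeta''|\le\|Z''\|+\frac{\|Z'\|^2}{\|Z\|}\le K\big(\theta^{1/p}+\theta^{2/p-1}\big)\le K.$$

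The remaining bounds follow from the product rule. □

**The orbit.** Let $\chi$ solve $\dot\chi=V(\chi)$, $\chi(0)=0$, up to the time $s_{\max}:=\int_Udu/V(u)$. This time is infinite when $m=\infty$. Choose $s_0=s_1\in[0,s_{\max})$ and put

$$\hat s_k=s_k+\alpha_k(s_k-s_{k-1}),\qquad s_{k+1}=\hat s_k+\mu_k.$$

By induction, for $k\ge1$,

$$s_k\le\hat s_k\le s_{k+1}-\underline\mu,\qquad s_{k+1}-s_k\le M.\tag{11}$$

Set $x^k=Y(\chi(s_k))$ whenever $s_k\le s_{\max}$. For $k\in\mathcal K:=\{k\ge1:s_{k+1}\le s_{\max}\}$, define

$$u_k=\chi(\hat s_k),\qquad w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad t^k=T(w^k),\qquad z^k=w^k+\frac{x^{k+1}-w^k}{\mu_k}.$$

These points form an orbit of Algorithm 3.1 provided that $S(t^k)=z^k$ for all $k\in\mathcal K$.

We have $V\le\varepsilon$ and $|\frac d{ds}\log V(\chi(s))|=|V'(\chi(s))|\le K$. Therefore, for small $\varepsilon$,

$$|\chi(s)-u_k|\le\tfrac1{24}\quad\text{and}\quad cV(u_k)\le V(\chi(s))\le KV(u_k)\qquad\text{if }|s-\hat s_k|\le2M.\tag{12}$$

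**Lemma 3.2** *Let $k\in\mathcal K$, and let $\theta$ be the scale of a short interval containing $U\cap[u_k-\frac1{24},u_k+\frac1{24}]$. Then*

$$E_k:=\|w^k-Y(u_k)\|+\|t^k-Y(u_k)-D(u_k)\|+\|z^k-Y(u_k)-W(u_k)\|$$

*satisfies $E_k\le K\theta^{1+3\delta}V(u_k)\le Kg(u_k)^{1+5\delta}$.*

*Proof* The first two derivatives of $s\mapsto Y(\chi(s))$ are $W(\chi)$ and $V(\chi)W'(\chi)$. By (11), (12), Lemma 3.1 and Taylor's formula,

$$\|x^j-Y(u_k)-(s_j-\hat s_k)W(u_k)\|\le K\theta^{1+3\delta}V(u_k),\qquad j=k-1,k,k+1.$$

Since $(1+\alpha_k)s_k-\alpha_ks_{k-1}=\hat s_k$ and $s_{k+1}-\hat s_k=\mu_k\ge\underline\mu$, this bounds the first and third terms of $E_k$. The second is bounded by the Lipschitz continuity of $T$. Finally, Lemma 3.1 gives $\theta\le g(u_k)^{1/p}\le g(u_k)^{2\delta}$, which yields the last inequality. □

The next lemma is the main step.

**Lemma 3.3** *If $\varepsilon$ is sufficiently small, then for all $j,k\in\mathcal K$,*

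$$Q(t^k-t^j,z^k-z^j)\ge0\qquad\text{and}\qquad Q(t^k,z^k)\ge0.$$

*Proof* Let $j\ne k$, $u=u_k$, $v=u_j$, $h=|u-v|$ and $E=E_j+E_k$. For a function $F$ on $U$, write $\Delta F=F(u)-F(v)$. Put

$$G=G(u,v)=\sum_{\ell\in\mathbb Z}\phi(u-\ell)\phi(v-\ell)\in[0,1].$$

Then $\langle\xi(u),\xi(v)\rangle=G\cos(u-v)$, and $G=0$ for $h\ge\frac43$. Fix $h_0\in(0,\frac1{12}]$, depending only on $\phi$, such that $G\ge\frac12$ for $h\le h_0$.

Since $A$ is skew, (10) gives

$$\langle\Delta D,\Delta Y\rangle=\Psi-\gamma\langle\Delta(BAY),\Delta(AY)\rangle,\qquad\Psi:=\gamma\,(\Delta B)\,\langle AY(u),Y(v)\rangle.$$

Here $\Delta B=-B(u)B(v)\Delta J$. As $\zeta$ is real,

$$\langle AY(u),Y(v)\rangle=-\rho(u)\rho(v)\sin(u-v)\sum_{\ell\in\Lambda}\omega_\ell\,\phi(u-\ell)\phi(v-\ell).$$

The function $J$ is increasing, and the sum vanishes unless $h<\frac43$. Consequently,

$$\Psi\ge c\,h\,|\Delta J|\sum_{\ell\in\Lambda}\omega_\ell\,\phi(u-\ell)\phi(v-\ell).\tag{13}$$

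Apply (7) with $y=\Delta Y$, and use $\Delta D=-\gamma(I-A)\Delta(BAY)$. We obtain

$$Q(t^k-t^j,z^k-z^j)\ge2\Psi-2\langle\Delta W,\Delta Y\rangle-K\mathcal E,\tag{14}$$

where

$$\mathcal E=\|\Delta(AY)\|^2+\|\Delta(BAY)\|^2+\|\Delta W\|^2+E\|\Delta Y\|+E^2.$$

*Case 1: $h\le h_0$.* The points of $U$ within $\frac1{24}$ of the segment between $u$ and $v$ form a short interval. Let $\theta$ be its scale. By (13) and Lemma 3.1,

$$\Psi\ge c\theta^{1+\delta}h^2,\qquad\|\Delta Y\|\le Kh,\qquad\|\Delta W\|\le K\theta^{1+3\delta}h,$$

$$\|\Delta(AY)\|^2+\|\Delta(BAY)\|^2\le K\theta^{1+5\delta}h^2.$$

By (11), $|\hat s_k-\hat s_j|\ge\underline\mu$. Integrating $\dot\chi=V(\chi)$ and using (12), we get $h\ge c\max\{V(u),V(v)\}$. Lemma 3.2 now gives $E\le K\theta^{1+3\delta}h$. So the right side of (14) is at least

$$\big(c\theta^{1+\delta}-K\theta^{1+3\delta}\big)h^2.$$

This is nonnegative for small $\varepsilon$, because $\theta^\delta\le\varepsilon$.

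*Case 2: $h>h_0$.* By symmetry, assume that $\bar g:=g(u)\ge g(v)$. Lemmas 3.1 and 3.2 give

$$\mathcal E\le K\bar g^{1+5\delta}.\tag{15}$$

The interval of length $h_0$ that starts at $u$ in the direction of $v$ is short, and its scale is at least $\bar g$. Hence $|\Delta J|\ge h_0\bar g^\delta$. Every frequency active at $u$ is at least $\bar g$, so (13) yields

$$\Psi\ge c\bar g^{1+\delta}G.\tag{16}$$

Using $\rho'=-J'\rho$ and $\langle\xi',\xi\rangle=0$, we have

$$\begin{aligned}\langle Y'(u),Y(u)-Y(v)\rangle={}&-J'(u)\langle Y(u),Y(u)-Y(v)\rangle-\rho(u)\rho(v)\langle\xi'(u),\xi(v)\rangle\\&+\rho(u)\zeta'(u)\,\Delta(\rho\zeta).\end{aligned}$$

We estimate the three terms in turn. Since $G\cos h\le\cos h_0$ and $0\le\zeta\le K\varepsilon$, for small $\varepsilon$ we have

$$\langle Y(u),Y(u)-Y(v)\rangle\ge\rho(u)^2(1-e^\varepsilon\cos h_0)-K\varepsilon^2\ge c.$$

Lemma 2.3, applied to $G(\cdot,v)$, gives

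$$|\langle\xi'(u),\xi(v)\rangle|\le G+|\partial_uG|\le K\sqrt G.$$

The third term is at most $K\bar g^{1/p}\le K\bar g^{2\delta}$.

The same three estimates hold with $u$ and $v$ interchanged. Multiply the two resulting inequalities by $V(u)$ and $V(v)$, respectively, and add them. Since $V(v)\le V(u)=\bar g^{1+3\delta}$ and $J'(u)\ge\bar g^\delta$, we get

$$\langle\Delta W,\Delta Y\rangle\le-c\bar g^{1+4\delta}+K\bar g^{1+3\delta}\sqrt G+K\bar g^{1+5\delta}.\tag{17}$$

Completing the square in $\sqrt G$ shows that

$$c\bar g^{1+\delta}G-K\bar g^{1+3\delta}\sqrt G\ge-\frac{K^2}{4c}\,\bar g^{1+5\delta}.$$

By (15)–(17), the right side of (14) is therefore at least $c\bar g^{1+4\delta}-K\bar g^{1+5\delta}$. This is nonnegative for small $\varepsilon$, because $\bar g^\delta\le\varepsilon$.

It remains to consider $Q(t^k,z^k)$. At the point $u_k$,

$$\langle Y,D\rangle=-\gamma B\|AY\|^2\ge-Kg^{1+5\delta},$$

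$$\langle Y,W\rangle=-VJ'\|Y\|^2+V\rho^2\zeta\zeta'\le-cg^{1+4\delta}+Kg^{1+5\delta}.$$

Also $\|D\|^2+\|W\|^2+E_k\le Kg^{1+5\delta}$. Hence (7), with $y=Y(u_k)$, gives $Q(t^k,z^k)\ge cg^{1+4\delta}-Kg^{1+5\delta}\ge0$. □

**Lemma 3.4** *If $\varepsilon$ is sufficiently small, then $\|x^1\|\le1$ and there is a firmly nonexpansive $S:H\to H$, with $S(0)=0$, such that:*

(i) *Algorithm 3.1, started at $x^1$, generates the points $x^{k+1}$, $k\in\mathcal K$, defined above;*

(ii) *if $k\in\mathcal K$, $\ell\in\Lambda$ and $|u_k-\ell|\le\frac13$, then $\min\{r_f(x^k),r_S(x^k)\}\ge c\,\omega_\ell$.*

*Proof* We have $\|Y\|\le\frac12(1+K\varepsilon)\le1$. By Lemma 3.3, we may apply Lemma 2.2 to the pairs $(0,0)$ and $(t^k,z^k)$, $k\in\mathcal K$. This gives $S$ and (i).

In (ii), $\phi(u_k-\ell)=1$. Thus $\|AY(u_k)\|\ge\omega_\ell/4$, $\|D(u_k)\|\ge c\omega_\ell$ and $V(u_k)\le\varepsilon\omega_\ell$. By (12) and Lemma 3.2, each of the points $x^k$, $z^k$ and $t^k-D(u_k)$ is within $K\varepsilon\omega_\ell$ of $Y(u_k)$. Therefore

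$$r_f(x^k)=\|Ax^k\|\ge(\tfrac14-K\varepsilon)\omega_\ell.$$

Since $I-S$ is $\frac12$-Lipschitz continuous and $S(t^k)=z^k$,

$$r_S(x^k)\ge\|t^k-z^k\|-\tfrac12\|t^k-x^k\|\ge\tfrac12\|D(u_k)\|-K\varepsilon\omega_\ell.$$

For small $\varepsilon$, both bounds are at least $c\omega_\ell$. □

From now on, $\varepsilon$ is fixed so that Lemma 3.4 holds.

**Theorem 3.1** *Assume Condition 3.1 and let $p\in(1,2)$. There is $c>0$, depending only on $q,\gamma,\alpha,\underline\mu,p$, with the following property. For all $n\ge6$ and $N\ge1$, there are a skew linear $f$ on $C=H=\mathbb R^n$ with $\|f\|=L$, a firmly nonexpansive $S$, and a starting point with $\|x^1\|\le1$, such that 0 is the unique solution of* (1) *and*

$$\min\{r_f(x^N),r_S(x^N)\}\ge c\,N^{-p^{\,2-\lfloor n/2\rfloor}}.$$

*In particular, if $N\ge3$ and $n\ge6+5\ln\ln N$, both residuals can exceed a positive constant independent of $N$ and $n$.*

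*Proof* Let $m=\lfloor n/2\rfloor-2$. Choose $\omega_*\in(0,\frac5{6M}]$, independently of $n$ and $N$, with $\sum_{j\ge0}\omega_*^{\delta p^j}\le\varepsilon$. The frequencies

$$\omega_\ell=\big(\omega_*N^{-p^{-m}}\big)^{p^{m-\ell}},\qquad0\le\ell\le m,$$

are admissible. On $[0,\frac56]$ we have $V\le g=\omega_0\le\omega_*/N$. Hence $s_{\max}\ge MN$.

The difference $s_{N+1}-s_1$ does not depend on $s_1$ and is at most $MN$. We can therefore choose $s_1\ge0$ so that $s_{N+1}=s_{\max}$. Then $N\in\mathcal K$, and $|u_N-m|\le\frac1{24}$ by (12). Lemma 3.4 bounds both residuals below by $c\omega_m=c\omega_*N^{-p^{-m}}$. If $n$ is odd, append one real coordinate on which $f$ and $S$ act as zero.

For the last assertion, take $p=\frac32$. Then $m\ge\frac52\ln\ln N$, so $p^m\ge\ln N$ and $N^{-p^{-m}}\ge1/e$. □

**Theorem 3.2** *Assume Condition 3.1 and let $a_k>0$ with $a_k\to0$. There are a skew linear $f$ on $C=H=\ell^2$ with $\|f\|=L$, a firmly nonexpansive $S$, and a starting point with $\|x^1\|\le1$, such that 0 is the unique solution of* (1) *and*

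$$\limsup_{k\to\infty}\frac{\min\{r_f(x^k),r_S(x^k)\}}{a_k}=\infty.$$

*Proof* Take $m=\infty$ and $s_1=0$. Choose $\omega_*\in(0,1)$ such that the numbers $\Omega_j:=\omega_*^{p^j}$ satisfy $\sum_{j\ge1}2j\,\Omega_j^\delta\le\varepsilon$. For each $i\ge1$, choose an integer $j_i>i+1$ so large that

$$a_k\le\frac{\Omega_{i+1}}i\qquad\text{for all }k\ge\frac2{3M\Omega_{j_i}}.\tag{18}$$

Let $(\nu_\ell)_{\ell\ge0}$ be the walk with steps $\pm1$ that starts at 1 and, in its $i$th excursion, climbs from $i$ to $j_i$ and then descends to $i+1$. It visits each level $j$ at most $2j$ times. Hence the frequencies $\omega_\ell=\Omega_{\nu_\ell}$ are admissible.

Let $\ell_i$ be the last index of the $i$th excursion, so that $\omega_{\ell_i}=\Omega_{i+1}$. By (11) and (12), $u_k$ increases from 0 to $\infty$ in steps of at most $\frac1{24}$. Thus there is $k_i$ with $|u_{k_i}-\ell_i|\le\frac13$, and $k_i\to\infty$.

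Before reaching $u_{k_i}$, the function $\chi$ crosses an interval of length $\frac23$ on which $V\le\Omega_{j_i}$. Therefore $Mk_i\ge\hat s_{k_i}\ge2/(3\Omega_{j_i})$. Lemma 3.4 and (18) give

$$\min\{r_f(x^{k_i}),r_S(x^{k_i})\}\ge c\,\Omega_{i+1}\ge c\,i\,a_{k_i}.\qquad\square$$

**Remark 3.1** (1) The theorems cover every parameter choice allowed in [11, Theorem 4.1], as well as the method without inertia. So no such choice gives a dimension-free rate for the last iterate.

(2) The variational inequality in these examples is the optimality condition of an unconstrained bilinear saddle point problem. The mapping $S$ need not be linear, and it depends on the prescribed parameters. We make no claim about the case $S=I$.

## 4 The convergence rate in finite dimensions

We now return to arbitrary $C$, $f$ and $S$ as in Section 1, and add the following condition.

**Condition 4.1** $\bar\mu\,\alpha(1+\alpha)<(1-\bar\mu)(1-\alpha)^2$.

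**Remark 4.1** The parameter restriction in [11, Algorithm 4.1] implies Condition 4.1. Indeed, it provides $\delta_0,\sigma_0>0$ such that $P:=\alpha(1+\alpha)+\alpha\delta_0+\sigma_0$ satisfies $\bar\mu\delta_0(1+P)\le\delta_0-\alpha P$. With $z=\alpha+\delta_0\bar\mu$, this reads $P\le\delta_0(1-\bar\mu)/z$. Hence

$$\bar\mu\alpha(1+\alpha)<\bar\mu(P-\alpha\delta_0)\le(1-\bar\mu)(z-\alpha)(z^{-1}-\alpha)\le(1-\bar\mu)(1-\alpha)^2.$$

We do not need $\{\alpha_k\}$ to be monotone.

In this section, $c$ and $K$ depend only on $q,\gamma,\alpha,\underline\mu,\bar\mu$. For a sequence generated by Algorithm 3.1, put

$$\eta_k=\|x^k-x^{k-1}\|+\|x^{k+1}-x^k\|+\|w^k-y^k\|.$$

Part (i) of the next lemma is a quantitative form of the estimates in [11]. The proof uses the energy method of Alvarez and Attouch [2], with the weights of Attouch and Cabot [3].

**Lemma 4.1** *Assume Conditions 3.1 and 4.1, and let $x^*$ be a solution of* (1) *with $\|x^1-x^*\|\le1$. Then:*

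(i) *$\|x^k-x^*\|\le1$ and $r(x^k)\le K\eta_k$ for all $k\ge1$, and $\sum_{k\ge1}\eta_k^2\le K$;*

(ii) *for all $i\ge1$ and $k>j\ge1$,*

$$\|x^k-x^i\|^2\le\|x^j-x^i\|^2+K\big(\eta_j+(k-j)\eta_i\big).$$

*Proof* Put $e^k=w^k-y^k$. The inequality $\|d^k-e^k\|\le q\|e^k\|$ gives

$$0\le\beta_k\le\frac1{1-q},\qquad\gamma\frac{1-q}{1+q}\|e^k\|\le\|t^k-w^k\|\le\gamma\|e^k\|.$$

By the definition of $y^k$, we have $d^k\in\tau f(y^k)+N_C(y^k)$.

Let $z\in C$ and $v\in\tau f(z)+N_C(z)$. Monotonicity yields

$$\langle d^k,w^k-z\rangle\ge\beta_k\|d^k\|^2-\|v\|\,\|y^k-z\|,$$

and hence

$$\|t^k-z\|^2\le\|w^k-z\|^2-\frac{2-\gamma}\gamma\|t^k-w^k\|^2+2\gamma\beta_k\|v\|\,\|y^k-z\|.$$

Also $\|S(t^k)-z\|\le\|t^k-z\|+r_S(z)$. With $\nu=(1-\bar\mu)/\bar\mu$, the identity (6) now gives

$$\|x^{k+1}-z\|^2\le\|w^k-z\|^2-\nu\|x^{k+1}-w^k\|^2-c\|e^k\|^2+\Delta_k,\tag{19}$$

where

$$\Delta_k=\frac4{1-q}\|v\|\,\|y^k-z\|+r_S(z)\big(2\|t^k-z\|+r_S(z)\big).$$

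Set $\varphi_k=\|x^k-z\|^2$, $D_k=\|x^k-x^{k-1}\|^2$ and $\psi_k=\varphi_k-\varphi_{k-1}+\nu(1-\alpha)D_k$. We have

$$\|w^k-z\|^2=\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1})+\alpha_k(1+\alpha_k)D_k,$$

$$\|x^{k+1}-w^k\|^2\ge(1-\alpha_k)\max\{D_{k+1}-\alpha_kD_k,0\}\ge(1-\alpha)(D_{k+1}-\alpha_kD_k).$$

Substituting into (19), we obtain

$$\psi_{k+1}\le\alpha_k\psi_k+\alpha(1+\alpha)D_k-c\|e^k\|^2+\Delta_k.\tag{20}$$

Let $\pi_k=\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots$. Then $\pi_k=\alpha_k(1+\pi_{k+1})$ and $1\le1+\pi_k\le M$. Define

$$\Phi_k=\varphi_k+\pi_k\psi_k+M\alpha(1+\alpha)D_k.$$

Multiplying (20) by $1+\pi_{k+1}$ gives

$$\Phi_{k+1}\le\Phi_k-\sigma D_{k+1}-c\|e^k\|^2+M\Delta_k,\tag{21}$$

where $\sigma=\nu(1-\alpha)-M\alpha(1+\alpha)>0$ by Condition 4.1. Moreover,

$$\Phi_k\ge(1+\pi_k)\varphi_k-\pi_k\varphi_{k-1},\qquad\text{so that}\qquad\varphi_k\le\max\{\Phi_k,\varphi_{k-1}\}.\tag{22}$$

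(i) Take $z=x^*$ and $v=0$. Then $\Delta_k=0$ and $\Phi_k\le\Phi_1=\varphi_1\le1$. By (22), $\varphi_k\le1$ and $\Phi_k\ge-M$. Summing (21) gives $\sum_k\eta_k^2\le K$.

The points $w^k,y^k,t^k,S(t^k)$ all lie within $K\eta_k$ of $x^k$, and hence within $K$ of $x^*$. Since $r_f(w^k)=\|e^k\|$ and $r_S(t^k)\le K\eta_k$, the Lipschitz continuity of the residuals gives $r(x^k)+r_S(y^k)\le K\eta_k$.

(ii) Take $z=y^i$ and $v=d^i$. By the bounds just proved, $\Delta_l\le K\eta_i$ for all $l$, and $\Phi_j\le\varphi_j+K\eta_j$. Then (21) and (22) yield

$$\varphi_k\le\varphi_j+K\eta_j+K(k-j)\eta_i.$$

Replacing $y^i$ by $x^i$ changes $\varphi_j$ and $\varphi_k$ by at most $K\eta_i$. □

Part (ii) says that the orbit can hardly move away from an earlier iterate with small $\eta_i$. The following geometric lemma limits the length of sequences with this property.

**Lemma 4.2** *Let $z_1,\dots,z_{m+1}\in\mathbb R^n$ and $\delta_1,\dots,\delta_m\ge0$ satisfy*

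$$\|z_{j+1}-z_i\|^2\le\|z_j-z_i\|^2+\delta_j,\qquad1\le i<j\le m.$$

*If $m\ge40000\,n$, then $\|z_i-z_{m+1}\|^2\le8\sum_j\delta_j$ for some $i\le m$.*

*Proof* Translate so that $z_{m+1}=0$, and put $\bar\delta=\sum_j\delta_j$. Suppose that $\|z_i\|^2>8\bar\delta$ for all $i\le m$. For $j\le m$, let

$$v_j=z_{j+1}-z_j,\qquad\rho_j=\max_{k\ge j}\|z_k\|.$$

The hypothesis gives $\|z_k-z_j\|^2\le\|v_j\|^2+\bar\delta$ for all $k>j$, including $k=m+1$. Thus $\rho_j^2\le4\|v_j\|^2+4\bar\delta$, and so

$$\rho_j^2/8\le\|v_j\|^2\le4\rho_j^2.\tag{23}$$

For $i<j\le m$, put $a_{ij}=\|z_j-z_i\|^2-\|z_{j+1}-z_i\|^2$. Then $|a_{ij}|\le a_{ij}+2\delta_j$. Telescoping gives, for $i<k\le m$,

$$0\le\sum_{j=k}^m|a_{ij}|\le\|z_k\|^2-2\langle z_i,z_k\rangle+2\bar\delta\le2\big(\rho_k^2-\langle z_i,z_k\rangle\big).\tag{24}$$

Fix $i<m$. Let $k_1=i+1$, and let $k_{l+1}$ be the first $k\le m$ with $\rho_k<\rho_{k_l}/2$, as long as one exists. Put $e_l=z_{k_l}/\rho_{k_l}$. By (24) and $\|e_l\|\le1$, we have $\langle e_l,e_{l'}\rangle\le2^{-|l-l'|}$.

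The Gram matrix of the $e_l$ is therefore $F-F_1$, where $F=(2^{-|l-l'|})$ has norm at most 3 and $F_1$ has nonnegative entries. For a real vector $\lambda$, let $|\lambda|$ be the vector of absolute values of its entries. Since $F-F_1$ is positive semidefinite,

$$\lambda^T(F-F_1)\lambda\le|\lambda|^T(F+F_1)|\lambda|\le2|\lambda|^TF|\lambda|\le6\|\lambda\|^2.$$

Hence $\sum_l\langle z_i,e_l\rangle^2\le6\rho_i^2$. Split the indices $j>i$ into blocks that start at the $k_l$. In the $l$th block, $\rho_j\ge\rho_{k_l}/2$. So (24) gives

$$\sum_{j>i}\frac{a_{ij}^2}{\rho_j^2}\le16\sum_l\big(\rho_{k_l}-\langle z_i,e_l\rangle\big)^2\le32\Big(\frac43+6\Big)\rho_i^2\le235\rho_i^2.\tag{25}$$

Let $\Gamma$ be the Gram matrix of $v_1/\rho_1,\dots,v_m/\rho_m$. For $j\ge i+2$, we have $2\langle v_i,v_j\rangle=a_{i+1,j}-a_{ij}$. Thus (25) and $\rho_{i+1}\le\rho_i$ yield $\sum_{j\ge i+2}\Gamma_{ij}^2\le235$. By (23), $|\Gamma_{ij}|\le4$ and $\operatorname{tr}\Gamma\ge m/8$. Lemma 2.4 now gives

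$$\frac{m^2}{64}\le n\,(3\cdot16+2\cdot235)\,m.$$

Hence $m\le33152\,n$, a contradiction. □

**Theorem 4.1** *Assume Conditions 3.1 and 4.1. Let $H=\mathbb R^n$ and let $x^*$ solve* (1). *Then, for all $N\ge1$,*

$$r(x^N)\le K\,\|x^1-x^*\|\,N^{-2^{-K_0n}},$$

*where $K$ depends only on $q,\gamma,\alpha,\underline\mu,\bar\mu$, and one may take $K_0=80000$.*

*Proof* If $x^1=x^*$, the sequence is constant. Otherwise, rescale the problem so that $\|x^1-x^*\|=1$; this does not change $L$. Let $m=40000\,n$ and $h=\lfloor(N/3)^{3^{-m}}\rfloor$, so that

$$N^{3^{-m}}\le3(h+1).\tag{26}$$

We claim that $r(x^N)\le K(h+1)^{-3/4}$. For $h\le1$, this follows from $r(x^N)\le5\|x^N-x^*\|\le5$.

Let $h\ge2$, and set $h_j=h^{3^{m+1-j}}$ for $1\le j\le m$. Then $h_1\le N/3$, $h_{j-1}=h_j^3$ and $h_m=h^3$. Since $\sum_k\eta_k^2\le K$, there are indices

$$k_j\in[N-2h_j,\,N-h_j)\qquad\text{with}\qquad\eta_{k_j}\le Kh_j^{-1/2}.$$

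They satisfy $k_1<\dots<k_m<k_{m+1}:=N$.

For $i<j\le m$, we have $k_{j+1}-k_j\le2h_j$ and $\eta_{k_i}\le Kh_j^{-3/2}$. By Lemma 4.1(ii), the points $z_j=x^{k_j}$ satisfy the hypothesis of Lemma 4.2 with $\delta_j=Kh_j^{-1/2}$. The sum of these numbers is at most $Kh^{-3/2}$. Hence $\|x^N-x^{k_i}\|\le Kh^{-3/4}$ for some $i\le m$, and

$$r(x^N)\le r(x^{k_i})+5\|x^N-x^{k_i}\|\le Kh^{-3/4}.$$

This proves the claim. The theorem follows from (26) and $\frac34\,3^{-m}\ge4^{-m}=2^{-K_0n}$. □

Theorems 3.1 and 4.1 prove (5).

**Corollary 4.1** *Assume Conditions 3.1 and 4.1, and let $\kappa_n$ be the supremum of all $\kappa$ such that $\mathcal R_n(N)=O(N^{-\kappa})$ as $N\to\infty$. Then*

$$2^{-K_0n}\le\kappa_n\le2^{2-\lfloor n/2\rfloor},\qquad n\ge6.$$

*Moreover, for $N\ge3$, we have $\mathcal R_n(N)\ge c$ if $n\ge6+5\ln\ln N$, and $\mathcal R_n(N)\le Ke^{-\sqrt{\ln N}}$ if $n\le(\ln\ln N)/(2K_0)$.*

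*Proof* The bounds on $\kappa_n$ follow from (5) by letting $p\uparrow2$. The lower bound on $\mathcal R_n(N)$ is part of Theorem 3.1. In the last case, $2^{-K_0n}\ge(\ln N)^{-1/2}$, and Theorem 4.1 applies. □

## 5 Comparison with a fixed step length

To isolate the role of $\beta_k$, we keep the class of problems from Section 3 and freeze the step length. The standard argument for Krasnosel'skiĭ–Mann iterations then applies.

**Proposition 5.1** *Let $C=H$, let $f$ be linear and skew, and let $x^*$ solve* (1) *with $\|x^1-x^*\|\le1$. In Algorithm 3.1, take $\alpha_k=0$ and $\mu_k=\mu\in(0,1)$, and replace $\gamma\beta_k$ by a constant $\lambda\in(0,2/(1+q^2))$. Then $r(x^N)\le KN^{-1/4}$, where $K$ depends only on $q,\lambda,\mu$.*

*Proof* Let $A=\tau f$ and $T_0=I-\lambda(A-A^2)$. Then $T_0x^*=x^*$ and

$$\|T_0w\|^2\le\|w\|^2-\lambda\big(2-\lambda(1+q^2)\big)\|Aw\|^2.$$

So the iteration mapping $(1-\mu)I+\mu ST_0$ is nonexpansive, and $a_k:=\|x^{k+1}-x^k\|$ is nonincreasing. By (6),

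$$c\big(a_k^2+\|Ax^k\|^2\big)\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\le2a_k.$$

Summing the first inequality gives $a_N\le KN^{-1/2}$. The second then gives $\|Ax^N\|\le KN^{-1/4}$. Finally, $r_f(x^N)=\|Ax^N\|$ and $r_S(x^N)\le a_N/\mu+2\lambda\|Ax^N\|$. □

**Example 5.1** Take $\gamma=1$, $\tau=1/(2L)$, $\alpha_k=0$ and $\mu_k=\frac12$. In the construction of Section 3, $B(u)$ is within $\varepsilon$ of $\frac89$. Lemma 3.2 gives $\|w^k-Y(u_k)\|\le K\varepsilon\|AY(u_k)\|$. By the gradient bound following (9), $|\beta_k-\frac89|\le K\varepsilon$ for all $k\in\mathcal K$.

If $\beta_k$ is replaced by $\frac89$, Proposition 5.1 gives the rate $N^{-1/4}$ for all unconstrained skew problems, in every dimension. With the adaptive rule, the worst-case exponent on the same class is at most $\frac18$ in $\mathbb R^{10}$ and at most $\frac1{256}$ in $\mathbb R^{20}$, and in $\ell^2$ there is no rate. Since $\varepsilon$ can be taken as small as we wish, arbitrarily small variations of the step length are enough to cause this loss.

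## 6 Conclusions

Under the parameter conditions of [11], the weak convergence theorem for the modified inertial projection and contraction algorithm cannot be supplemented by any dimension-free rate for the residual of the last iterate. In $\mathbb R^n$, a polynomial rate holds without any error bound, and its best exponent is $2^{-\Theta(n)}$. The best iterate, in contrast, has residual $O(N^{-1/2})$ in every Hilbert space by Lemma 4.1. An implementation with a fixed iteration budget should therefore keep the iterate of smallest residual.

We have not optimized $K_0$, and the exact exponential order of $\kappa_n$ remains open. We also do not know whether the lower bounds persist when $S$ is linear or a metric projection.
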